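\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\dist}{\mathsf{dist}}
\DeclareMathOperator{\poly}{poly}

\title{Testing Decision Trees at Constant Distance\\ Requires Almost Polynomially Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of queries needed to test whether a Boolean function is a decision tree of size
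$k$, in the standard model: uniform distribution, adaptive queries, two-sided error, and constant
distance $\epsilon$. The known bounds, roughly $\log k$ and $k$, are exponentially far apart. Our
main result is a lower bound of $k^{\Omega(1/\log\log k)}$. It holds for every constant
$\epsilon<1/2$, for functions of $\poly(\log k)$ variables, and for quantum testers. For trees of
depth $d$ it gives $2^{\Omega(d/\log d)}$.

The bound is one end of a trade-off. For $\Lambda\ge\log k$, a tester needs
$k^{\Omega(1/\log\Lambda)}$ queries even if it only has to reject functions that are
$(1/2-1/\Lambda)$-far from all trees of size $\Lambda k$. Hence every tester with polylogarithmic
query complexity must relax the size by an almost polynomial factor. The proof constructs functions
that a small tree can compute only by acting as the prover in an interactive protocol.
\end{abstract}

\section{Introduction}

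Can we decide whether a function has a small decision tree using exponentially fewer queries than it
takes to find one? Decision trees were among the first classes for which testing was compared with
learning. Kearns \& Ron \cite{KR00}, following Goldreich, Goldwasser, \& Ron \cite{GGR98}, studied
testers as a cheap way to check that a hypothesis class is suitable before paying to learn it. For
decision trees, it has remained unknown whether this check costs about as much as learning or only
about the logarithm of that amount.

To state the problem, let the \emph{size} of a decision tree be its number of leaves. For
$f,g:\zo^n\to\zo$, let $\dist(f,g)$ be the fraction of inputs on which they differ. An
\emph{$\epsilon$-tester} for size-$k$ trees makes adaptive queries to $f$. With probability at least
$2/3$, it must accept if $f$ has a tree of size at most $k$, and reject if $f$ is
\emph{$\epsilon$-far} from (at distance at least $\epsilon$ from) all such trees. We are interested
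in constant $\epsilon$.

Learning a size-$k$ tree takes $\Omega(k)$ queries, and the known testers do no better. Diakonikolas
\emph{et al.}~\cite{DLM07} gave a tester with $\widetilde O(k^4)$ queries, which was improved to
$\widetilde O(k)$ in \cite{CGM11,Bsh20}. The lower bounds come from parities of about $\log k$
variables and give $\Omega(\log k)$ \cite{CGM11,BBM12}; the tight bound for parities \cite{Sag18}
adds only a factor of $\log\log k$. Blais, Ferreira Pinto Jr., \& Harms \cite{BFH21} proved that
$\widetilde\Omega(k)$ is necessary for \emph{distribution-free} testers that are sample-based or
tolerant. They showed that their general bound does not extend to ordinary testers with queries, and
drew attention to the exponential gap that remains for decision trees.

There is reason to suspect that the logarithmic bound is close to the truth. The size of a tree is
the average of $2^{\mathrm{depth}(x)}$ over inputs $x$, so one might hope to test by constructing
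only a few random paths of a good tree. Blanc, Lange, \& Tan \cite{BLT22} construct such paths, and
use $\poly(\log k)\cdot\log n$ queries to distinguish size $k$ from being far from size
$k^{O(\log^2k)}$. They ask how far this loss in size can be reduced, and also ask to close the gap
between $\log k$ and $k$. This leads to the question:
\begin{quote}
\emph{Can size-$k$ decision trees be tested with polylogarithmically many queries, with little or no
loss in the size?}
\end{quote}

\subsection{Our results}

We show that the answer is no, even for testers that only reject functions having almost no
correlation with small trees.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for all sufficiently large $k$, all
$\Lambda$ with $\log k\le\Lambda\le k^c$, and all $n\ge\Lambda^{62}$. Suppose that a randomized or
quantum algorithm with query access to $f:\zo^n\to\zo$, with probability at least $2/3$,
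\begin{enumerate}
\item accepts if $f$ has a decision tree of depth at most $\log k$; and,
\item rejects if $f$ is $(\frac12-\frac1\Lambda)$-far from all decision trees of size at most
$\Lambda k$.
\end{enumerate}
Then the algorithm makes at least $k^{c/\log\Lambda}$ queries.
\end{theorem}

A tree of depth $d$ has size at most $2^d$, so taking $\Lambda=\log k$ gives bounds for the two
standard problems.

\begin{corollary}\label{cor:main}
Fix any $\epsilon\in(0,1/2)$. For $n\ge(\log k)^{62}$, every $\epsilon$-tester for size-$k$ decision
trees makes $k^{\Omega(1/\log\log k)}$ queries. For $n\ge d^{62}$, every $\epsilon$-tester for
depth-$d$ decision trees makes $2^{\Omega(d/\log d)}$ queries.
\end{corollary}

The table lists our bounds. All of them hold under the uniform distribution.

\begin{center}
\begin{tabular}{ll|ll}
Domain & Problem & Lower bound & \\ \hline
$\zo^n$ \rule{0pt}{3ex} & Testing size $k$ & $k^{\Omega(1/\log\log k)}$ & Corollary~\ref{cor:main}\\
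 & Testing depth $d$ & $2^{\Omega(d/\log d)}$ & Corollary~\ref{cor:main}\\
 & Testing size $k$ vs.\ size $\Lambda k$ & $k^{\Omega(1/\log\Lambda)}$ & Theorem~\ref{thm:main}\\
 & Reconstruction with size $\Lambda k$ & $k^{\Omega(1/\log\Lambda)}$ & Theorem~\ref{thm:recon}\\
$[0,1]^n$ \rule{0pt}{3ex} & Testing size $k$ & $k^{\Omega(1/\log\log k)}$ & Theorem~\ref{thm:real}
\end{tabular}
\end{center}

\begin{description}
\item[Standard testing.] Let $q$ be the query complexity for constant $\epsilon$. Earlier work placed
$\log q$ between about $\log\log k$ and $\log k$. Corollary~\ref{cor:main} determines $\log q$ up to
a factor of $O(\log\log k)$. We do not obtain a polynomial lower bound; see
Section~\ref{sec:remarks}. Stronger bounds are known for testers with one-sided error \cite{BBM12}.
The hardness results of Koch, Strassle, \& Tan \cite{KST23a,KST23b} concern running time in the
distribution-free model and do not bound the number of queries.

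\item[Parameterized testing.] The testers of \cite{KR00,BLT22} only have to reject functions that are
far from a larger class of trees. Theorem~\ref{thm:main} shows that this relaxation is necessary: a
tester with $\poly(\log k,\log n)$ queries must enlarge the size by a factor of
$k^{\Omega(1/\log\log k)}$. In the middle of the trade-off, a loss of $2^{\sqrt{\log k}}$ in size
still requires $2^{\Omega(\sqrt{\log k})}$ queries.

\item[Reconstruction.] The tester of \cite{BLT22} comes from an algorithm that gives local access to a
tree close to $f$. We obtain the same trade-off for all such algorithms, regardless of their running
time.
\end{description}

\subsection{Our techniques}

In our hard functions, the variables that matter on a given input are not hidden. The difficulty lies
in deciding whether a tree can find them without wasting too many queries on other variables.

\paragraph{A protocol.}
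We distribute a secret $\sigma\in\bF_2^m$ over the entries of a large table, by applying a
secret-sharing scheme recursively $L$ times. Fewer than $2^L$ entries reveal nothing about $\sigma$.
Yet a prover who knows the table can convince a verifier that $\sigma=0$ in $L$ rounds of $O(m)$ bits
each, after which the verifier reads one uniformly random entry. A false claim is accepted with
probability at most $L2^{-\Omega(m)}$. Secret sharing \cite{Sha79} was used on trees in a similar way
by Mossel \& Peres \cite{MP03}, and the protocol is an interactive proof of proximity in the style of
\cite{RVW13}. Testing lower bounds for other tree-structured computations appear in \cite{FGL12}.

\paragraph{Decision trees as provers.}
We turn the table into a function in which the input supplies the verifier's coins and the tree plays
the prover. Each bit $X$ sent by the prover has two input variables $u_X$ and $u_{\neg X}$, and the
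tree announces a value for $X$ by choosing which of them to read. The verifier's checks are written
as clauses. For each clause there is a gadget that can be evaluated safely only after reading the
variable of one of its literals. Reading both $u_X$ and $u_{\neg X}$ lets the tree cheat, but
increases its depth. The location of the verifier's next coins depends on the earlier gadgets, so the
tree must announce its message before it sees those coins. Games and covering problems have been
encoded in decision trees before, to prove computational hardness \cite{LM25,KST23b}.

\paragraph{Exact depth.}
The depth of the tree is $\Theta(Lm)$, while cheating costs only $\Theta(m)$ extra queries. The
reduction therefore cannot tolerate even a small fluctuation in the cost of each gadget. We design the
gadgets so that an honest tree's cost is independent of the messages it sends. The function can then
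pad every path to the same depth without revealing these messages. The main work is to show that a
tree cannot gain by gambling, even if it only wants a small advantage over random guessing. Taking
$m=\Theta(\log\Lambda)$ and $Lm=\Theta(\log k)$ gives the theorem.

\section{General Lower Bound}

We prove Theorem~\ref{thm:main} in this section. Logarithms are in base 2, inputs are uniformly
distributed, and $|e|$ is the Hamming weight of $e$. We use the absolute constants
\[
w=52,\quad \kappa=w2^w,\quad \beta=\frac1{200w\kappa^2},\quad
\lambda=\lceil\log(12\kappa/\beta)\rceil,\quad \gamma=2^{-w\lambda-1},\quad W=\frac{4w\kappa}{\gamma},
\]
which we have not optimized. The construction depends on positive integers $g,L,D$, and we assume
throughout that
\begin{equation}\label{eq:params}
m=\frac{16g}{\beta\gamma}\qquad\text{and}\qquad D\ge C_0Lm
\end{equation}
for a sufficiently large absolute constant $C_0$. Here $D$ will be the depth of the honest tree, and
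$g$ the extra depth allowed to a cheating tree.

\subsection{Ingredient 1: Secret sharing on a tree}

\begin{proposition}\label{prop:disperser}
There are permutations $\pi_1,\dots,\pi_{50}$ of $[m]$ such that for every $E\subseteq[m]$ with
$|E|\ge m/4$, at least $0.9m$ indices $i$ satisfy $\pi_p(i)\in E$ for some $p$.
\end{proposition}
\begin{proof}
Choose the permutations independently and uniformly. For fixed sets $E,I$ with $|E|\ge m/4$ and
$|I|\ge m/10$, the probability that every $\pi_p(I)$ avoids $E$ is at most
$(3/4)^{50|I|}\le(243/1024)^m<4^{-m}$. There are at most $4^m$ pairs $(E,I)$.
\end{proof}

Fix such permutations. A \emph{challenge} is an element $r$ of $R=\bF_2^{m\times50}$. It defines a
linear map $h_r:\bF_2^m\to\bF_2^m$ by
\[
h_r(\sigma)_i=\sum_{p=1}^{50}r_{i,p}\,\sigma_{\pi_p(i)}.
\]

\begin{lemma}\label{lem:persist}
If $e,\alpha\in\bF_2^m$ and $|e|\ge m/4$, then
$\bP_r\big[\,|h_r(e)+\alpha|<m/3\,\big]\le\exp(-m/40)$.
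\end{lemma}
\begin{proof}
The coordinates of $h_r(e)+\alpha$ are independent, and by Proposition~\ref{prop:disperser} at least
$0.9m$ of them are uniform. So the expected weight is at least $0.45m$, and Hoeffding's inequality
bounds the probability by $\exp(-2(0.45-1/3)^2m)\le\exp(-m/40)$.
\end{proof}

\begin{definition}[Sharing]
A \emph{sharing} of $\sigma\in\bF_2^m$ consists of a \emph{mask} $a(\rho)\in\bF_2^m$ for each
sequence $\rho$ of fewer than $L$ challenges. It determines vectors $s(\rho)$, for sequences of
length at most $L$, by
\[
s(\emptyset)=\sigma,\qquad s(\rho,r)=h_r(s(\rho))+a(\rho).
\]
Its \emph{table} $\tau:R^L\to\bF_2^m$ is the restriction of $s$ to sequences of length $L$. In a
\emph{random} sharing the masks are independent and uniform.
\end{definition}

\begin{lemma}\label{lem:hiding}
Let $P\subseteq R^L$ with $|P|<2^L$, and let $\tau$ be the table of a random sharing of $\sigma$.
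Then the distribution of $\tau|_P$ does not depend on $\sigma$.
\end{lemma}
\begin{proof}
We use induction on $L$, starting from $L=0$, where $P$ is empty. For $L\ge1$, partition $P$ into
sets $P_r$ according to the first challenge. There is some $r^*$ such that $|P_r|<2^{L-1}$ for all
$r\ne r^*$. Given $a(\emptyset)$, the functions $\tau(r,\cdot)$ are tables of independent random
sharings, with $L-1$ levels, of the vectors $h_r(\sigma)+a(\emptyset)$. For $r\neq r^*$, the
conditional distribution of $\tau|_{P_r}$ depends on neither $\sigma$ nor $a(\emptyset)$, by
induction. So $\tau|_P$ is distributed as the product of these fixed distributions with the
distribution of $\tau|_{P_{r^*}}$. The last factor does not depend on $\sigma$, because
$h_{r^*}(\sigma)+a(\emptyset)$ is uniform.
\end{proof}

\subsection{Ingredient 2: A gadget for clauses}

The bits sent by the prover will be called \emph{unknowns}. They are not inputs of our function.
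Instead, each unknown $X$ has two input variables $u_X$ and $u_{\neg X}$, which we call
\emph{light}. A \emph{clause} is a disjunction of exactly $w$ literals $(\ell_1,\dots,\ell_w)$ over
the unknowns, with repetitions allowed.

\begin{definition}[Clause Gadget]
A \emph{gadget} for the clause $(\ell_1,\dots,\ell_w)$ has $2w$ strings
$z_{i,0},z_{i,1}\in\zo^\lambda$, $i\in[w]$, of new input variables. Its light variables are
$u_{\ell_i}$ and $u_{\neg\ell_i}$ for $i\in[w]$. The string $z_{i,\xi}$ is \emph{selected} if
$u_{\ell_i}=\xi$. The \emph{relevant} variables are defined by three cases:
\begin{enumerate}
\item If none of the $2w$ strings is zero, the gadget is \emph{quiet}. All strings are relevant, and
the light variables are not.
\item If all $w$ selected strings are zero, the gadget is a \emph{trap}. The selected strings and all
of its light variables are relevant, and the other strings are not.
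\item Otherwise, all strings and all of its light variables are relevant.
\end{enumerate}
A gadget that is not quiet is \emph{loud}. The \emph{outcome} of the gadget is the list of values of
its light variables and strings, with each irrelevant bit replaced by $*$.
\end{definition}

\begin{lemma}\label{lem:gadget}
The gadget has the following properties.
\begin{enumerate}
\item The assignments with the same outcome as $x$ are exactly those that agree with $x$ on the
variables relevant for $x$.
\item After reading any one of $u_{\ell_1},\dots,u_{\ell_w}$, a tree can determine the outcome by
reading only relevant variables.
\item For each $i$ and $\xi$, with probability exactly $\gamma$ the gadget is a trap and $z_{i,\xi}$
is not selected.
\end{enumerate}
\end{lemma}
\begin{proof}
The first property holds because, in each case, the values of the relevant variables certify that the
case occurs and determine which variables are relevant.

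For the second, suppose $u_{\ell_i}$ is known, and read the string it selects. If this string is
nonzero, the gadget is not a trap. Read all strings, and if one is zero, read the light variables. If
instead the selected string is zero, the gadget is loud. Read the light variables and then the
selected strings, and if one of those is nonzero, read the other strings.

For the third, $u_{\ell_i}\ne\xi$ with probability $1/2$. Given the light variables, the $w$ selected
strings are all zero with probability $2^{-w\lambda}$.
\end{proof}

\subsection{Ingredient 3: Weighted variables}

We make some variables expensive by the standard device of replacing them with parities. Suppose the
variables of a Boolean function $G$ have positive integer weights. The \emph{cost} of a tree is the
maximum total weight read along a path. Let $G^\oplus$ be obtained by replacing each variable of
weight $\omega$ with the parity of $\omega$ new bits. We always assume that trees do not repeat
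queries along a path.

\begin{lemma}\label{lem:weights}
If $G$ has a tree of cost at most $d$, then $G^\oplus$ has a tree of depth at most $d$. Conversely,
for every tree $T'$ of depth at most $d$, there is a tree $T$ of cost at most $d$ with
$\dist(T,G)\le\dist(T',G^\oplus)$.
\end{lemma}
\begin{proof}
For the first statement, read all the bits of each queried parity. For the second, simulate $T'$ on an
input $x$ of $G$. Answer each query with a fresh random bit, unless it is the last unread bit of its
parity. In that case read the corresponding variable of $x$, and answer so that the parity is correct.
The answers are distributed as those of a uniform string with parities $x$. A variable of weight
$\omega$ is read only after $T'$ has made $\omega$ queries to its bits, so the cost is at most $d$.
Now fix the random bits to minimize the error.
\end{proof}

\subsection{Main reduction}

\paragraph{The constraints.}
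The unknowns are the coordinates of vectors $S_0,\dots,S_L$ and $A_0,\dots,A_{L-1}$, each of length
$m$. The unknowns in $S_j$ and $A_j$ belong to \emph{phase} $j$. Given a table $\tau$ and challenges
$r_1,\dots,r_L$, phase $j\in\{0,\dots,L\}$ has the following $3m$ constraints:
\begin{enumerate}
\item a \emph{commitment} $X\vee\neg X$ for each unknown $X$ of phase $j$;
\item the $m$ equations $S_0=0$ if $j=0$, or the $m$ equations $S_j=h_{r_j}(S_{j-1})+A_{j-1}$ if
$j\ge1$;
\item if $j=L$, the $m$ equations $S_L=\tau(r_1,\dots,r_L)$.
\end{enumerate}
Each constraint involves at most $w$ unknowns. By a fixed rule, write it as a conjunction of exactly
$2^w$ clauses in those unknowns, repeating clauses as needed. A commitment is written as copies of
$(X,\neg X,\dots,\neg X)$. Each unknown occurs in at most $w$ constraints, and so in at most $\kappa$
clauses. The clauses of phase $j$ involve only unknowns of phases $j-1$ and $j$.

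We arrange these clauses in a sequence of \emph{steps}. There is one step for each clause of phase 0,
then a step for challenge 1, then one step for each clause of phase 1, and so on. After the clauses
of phase $L$ there is a final output step.

\paragraph{The variables.}
The light variables have weight 1. In addition, for each step, each \emph{type}, and each
\emph{address} $v\in[2^g]$, there is a separate \emph{block} of variables:
\begin{itemize}
\item For a clause step, a type is any clause. The block consists of the strings of a gadget for that
clause, and each bit has weight $W$.
\item For a challenge step, there is one type. The block has $50m$ variables of weight $W$.
\item For the output step, a type is an integer $\omega\in[D]$. The block is one variable of weight
$\omega$.
\end{itemize}
The variables and their weights do not depend on $\tau$. By \eqref{eq:params} there are at most $D$
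steps, at most $D$ literals, and at most $D^w$ types per step, and each block has weight at most $D$.
So the total weight is at most $D^{w+3}2^g$.

\paragraph{The function.}
A \emph{history} is a sequence of outcomes for an initial segment of the steps before the output
step. The outcome of a challenge step is an element of $R$. Let $\phi$ be a map from histories to
addresses. We define $G_{\tau,\phi}(x)$ by the following \emph{walk}, which starts with the empty
history. At each step, if the history so far is $\eta$, the walk uses a block of that step with
address $\phi(\eta)$.
\begin{itemize}
\item At a clause step, the type is the current clause, which is determined by $\tau$ and the
challenges in $\eta$. Append the outcome of the gadget to $\eta$.
\item At the step for challenge $j$, let $r_j$ be the contents of the block and append it to $\eta$.
All variables in this block are relevant.
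\item At the output step, let $V$ be the total weight of the variables that were relevant in at least
one earlier step; these are the \emph{relevant variables of $x$}. Call an unknown \emph{exposed} if
it occurs in a clause whose gadget was loud, and let $U$ be the number of unexposed unknowns. Output
the variable of type
\begin{equation}\label{eq:pad}
\omega=D-V-U.
\end{equation}
\end{itemize}
Since $V+U=O(Lm)$, we have $\omega\in[D]$. We call the blocks used by the walk \emph{active}. Both
light variables of an exposed unknown are relevant, and neither light variable of an unexposed
unknown is relevant.

\begin{lemma}\label{lem:reduction}
The functions $G_{\tau,\phi}$ satisfy the following.
\begin{enumerate}
\item For every $\phi$ and $x$ there is $\rho\in R^L$ such that $G_{\tau,\phi}(x)$ depends on $\tau$
only through $\tau(\rho)$.
\item If $\tau$ is the table of a sharing of $0^m$, then for every $\phi$, the function
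$G_{\tau,\phi}$ has a tree of cost at most $D$.
\item If $\tau$ is the table of a sharing of $1^m$, then with probability at least $9/10$ over a
uniformly random $\phi$, every tree $T$ of cost at most $D+g$ satisfies
\[
\dist(T,G_{\tau,\phi})\ge\tfrac12-3D^42^{-g}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of parts 1 and 2]
The walk determines $\rho=(r_1,\dots,r_L)$ before it consults $\tau$, and it consults only
$\tau(\rho)$. This proves part 1.

For part 2, fix the sharing. The tree follows the walk. At the start of phase $j$ it knows
$r_1,\dots,r_j$. It sets $S_j=s(r_1,\dots,r_j)$ and, if $j<L$, $A_j=a(r_1,\dots,r_j)$. For each of
these unknowns it reads the light variable of the true literal. These values satisfy every
constraint, so every clause has a literal whose variable has been read. By Lemma~\ref{lem:gadget},
the tree can evaluate each gadget while reading only relevant variables. In total it reads the
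relevant variables, one light variable for each unexposed unknown, and the output variable. By
\eqref{eq:pad} its cost is $D$.
\end{proof}

\subsection{Soundness of the reduction}

We now prove part 3 of Lemma~\ref{lem:reduction}. Fix a sharing of $1^m$, with masks $a$, vectors
$s$, and table $\tau$.

We first show that addresses are hard to guess. For a history $\eta$, let $Z_\eta$ be the set of
inputs whose walk begins with $\eta$. By Lemma~\ref{lem:gadget} and induction, $Z_\eta$ is either
empty or a subcube that fixes exactly the variables relevant in the steps of $\eta$. It depends on
$\phi$ only through the addresses of proper prefixes of $\eta$.

Say that $\phi$ is \emph{spread} if for every subcube $Q$ that fixes at most $2D$ variables, every
length $t$, and every address $v$,
\[
\sum_\eta\bP[Z_\eta\mid Q]\le D^32^{-g},
\]
where the sum is over histories $\eta$ of length $t$ with $\phi(\eta)=v$ and
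$\bP[Z_\eta\mid Q]\le2^{-g}$.

\begin{lemma}\label{lem:spread}
A uniformly random $\phi$ is spread with probability at least $9/10$.
\end{lemma}
\begin{proof}
Fix $Q,t,v$ and the addresses of all histories shorter than $t$. The sets $Z_\eta$ for histories of
length $t$ are then fixed and disjoint. For those with $\bP[Z_\eta\mid Q]\le2^{-g}$, let
$Y_\eta=2^g\,\bP[Z_\eta\mid Q]$ if $\phi(\eta)=v$, and $Y_\eta=0$ otherwise. These random variables
are independent, lie in $[0,1]$, and have total mean at most 1. Since $\exp(y)\le1+2y$ on $[0,1]$, we
have $\bE[\exp(\sum Y_\eta)]\le\exp(2)$. Hence $\bP[\sum Y_\eta>D^3]\le\exp(2-D^3)$. There are
$2^{O(D)}$ variables and so $2^{O(D^2)}$ choices of $(Q,t,v)$. As $D\ge C_0$ is large, the union
bound completes the proof.
\end{proof}

Fix a spread $\phi$ and a tree $T$ of cost at most $D+g$. It makes at most $2D$ queries on each
input. We say that $T$ \emph{enters} a block when it first reads one of its variables, and that $T$
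\emph{wins} on $x$ if it enters the active output block. We will bound the probability of winning by
extracting a prover's messages from the run of $T$.

\paragraph{The messages.}
For $j<L$, the \emph{deadline} of phase $j$ is the moment at which $T$ enters the active block of
challenge $j+1$. If this never happens, or if $j=L$, the deadline is the end of the run. For each
unknown $X$, set $\hat X=1$ if $T$ reads $u_X$ before the deadline of the phase of $X$, and
$\hat X=0$ otherwise. With $r_1,\dots,r_L$ the challenges of the walk, define the errors
\[
e_j=\hat S_j+s(r_1,\dots,r_j),\qquad \alpha_j=\hat A_j+a(r_1,\dots,r_j).
\]

\paragraph{Gambles.}
Suppose $T$ enters a clause block of type $(\ell_1,\dots,\ell_w)$, active or not, by reading a bit of
$z_{i,\xi}$. The entry is \emph{blind} if $T$ has not yet read any of
$u_{\ell_1},\dots,u_{\ell_w}$. Going through the run in order, call a blind entry a \emph{gamble} if
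its clause shares no literal with the clause of any earlier gamble. A gamble \emph{fails} if the
gadget is a trap and $z_{i,\xi}$ is not selected. In that case $T$ has read a variable of weight $W$
that is not a relevant variable of $x$, whether or not the block is active.

We consider four events:
\begin{description}
\item[$E_1$:] $T$ enters the active block of some step while at least $g$ of the variables relevant in
earlier steps are unread.
\item[$E_2$:] In some phase, more than $\beta m$ of the active gadgets are loud.
\item[$E_3$:] For some integer $b\ge\beta m$, $T$ makes at least $b$ gambles and fewer than
$\gamma b/2$ of the first $b$ fail.
\item[$E_4$:] For some $j\in[L]$, we have $|e_{j-1}|\ge m/4$ and
$|h_{r_j}(e_{j-1})+\alpha_{j-1}|<m/3$.
\end{description}

\begin{lemma}\label{lem:events}
$\bP[E_1\cup E_2\cup E_3\cup E_4]\le6D^42^{-g}$.
\end{lemma}
\begin{proof}
For $E_1$, consider a node of $T$ that enters a block of step $t+1$ with address $v$. Let $Q$ be the
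subcube of inputs reaching this node. If $E_1$ occurs here on input $x$, then $x\in Z_\eta$ for a
history $\eta$ of length $t$ with $\phi(\eta)=v$, and $Z_\eta$ fixes at least $g$ variables that are
free in $Q$. So $\bP[Z_\eta\mid Q]\le2^{-g}$. Since $\phi$ is spread, the conditional probability of
$E_1$ occurring at this node is at most $D^32^{-g}$. Summing over the at most $2D$ levels of $T$
gives $\bP[E_1]\le2D^42^{-g}$.

For $E_2$, the active block of a step is uniform given the history so far, since different steps use
disjoint blocks. Whether a gadget is loud depends only on its strings. So the active gadgets are loud
independently, each with probability at most $2w2^{-\lambda}$. A phase has $3m2^w$ clauses, so its
expected number of loud gadgets is at most $6\kappa m2^{-\lambda}\le\beta m/2$. The Chernoff bound
gives $\bP[E_2]\le(L+1)\exp(-\beta m/6)\le D2^{-g}$.

For $E_3$, reveal the input gradually by following $T$. At each gamble, reveal in addition the whole
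block and the variables $u_{\ell_1},\dots,u_{\ell_w}$ of its clause. This decides whether the gamble
fails. None of these variables was revealed before: the block has not been entered, the entry is
blind, and the clause shares no literal with an earlier gamble. By Lemma~\ref{lem:gadget}, each
gamble therefore fails with probability exactly $\gamma$, conditional on everything revealed before
it. Extending the sequence with independent coins after the last gamble, the failures form a sequence
of independent Bernoulli($\gamma$) trials. By the Chernoff bound and a union bound over $b\le2D$, we
get $\bP[E_3]\le2D\exp(-\gamma\beta m/8)\le2D2^{-g}$.

For $E_4$, fix $j$ and a history $\eta$ that ends just before challenge $j$. Let $B$ be the block of
challenge $j$ with address $\phi(\eta)$. The event $Z_\eta$ does not depend on $B$. Fix all variables
outside $B$ so that $Z_\eta$ holds. This fixes $r_1,\dots,r_{j-1}$ and the run of $T$ up to the
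deadline of phase $j-1$. So it fixes $e_{j-1}$ and $\alpha_{j-1}$, while $r_j$ remains uniform.
Lemma~\ref{lem:persist} gives $\bP[E_4]\le L\exp(-m/40)\le D2^{-g}$.
\end{proof}

\begin{lemma}\label{lem:win}
If $T$ wins on $x$, then one of $E_1,E_2,E_3,E_4$ occurs.
\end{lemma}
\begin{proof}
Suppose that $T$ wins and none of the events occurs. Let $b$ be the number of gambles and $b'$ the
number that fail. Below, the clauses of a phase are those used by the walk on $x$, counted with
multiplicity. Say that a clause is \emph{hit} once $T$ has read $u_\ell$ for one of its literals
$\ell$.

\textbf{Most clauses are hit on time.} We claim that for every $j$,
\begin{equation}\label{eq:hit}
\text{all but at most $g+w\kappa b$ clauses of phases $0,\dots,j$ are hit by the deadline of phase $j$.}
\end{equation}
By this deadline $T$ has entered the active block of challenge $j+1$ or the active output block.
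Since $E_1$ does not occur, fewer than $g$ variables relevant in these phases are unread. Each active
block contains a relevant variable, so fewer than $g$ active blocks of these phases have not been
entered. If a block has been entered but its clause is not hit, the entry was blind. The clause of
every blind entry shares a literal with the clause of some gamble. The gambles involve at most $wb$
literals, and each occurs in at most $\kappa$ clauses of the walk. This proves \eqref{eq:hit}.

\textbf{The tree seldom gambles or reads both literals.} Let $U_0$ and $U_2$ be the numbers of
unexposed unknowns for which $T$ reads neither light variable and both light variables, respectively.
Every unknown has a commitment clause, so \eqref{eq:hit} with $j=L$ gives $U_0\le g+w\kappa b$. The
tree reads the following disjoint sets of variables:
\begin{itemize}
\item the active output variable, of weight $D-V-U$;
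\item all but at most $g$ relevant variables, of total weight at least $V-Wg$;
\item $U+U_2-U_0$ light variables of unexposed unknowns; and,
\item $b'$ irrelevant variables of weight $W$ in clause blocks.
\end{itemize}
Its cost is at most $D+g$, so
\begin{equation}\label{eq:budget}
U_2+Wb'\le(W+2)g+w\kappa b\le w\kappa\left(b+\frac{\beta m}{2}\right),
\end{equation}
where we used $(W+2)g\le2Wg=w\kappa\beta m/2$. If $b\ge\beta m$, then since $E_3$ does not occur,
$Wb'\ge W\gamma b/2=2w\kappa b$, contradicting \eqref{eq:budget}. Therefore $b<\beta m$, and both
$U_2$ and $g+w\kappa b$ are at most $2w\kappa\beta m$.

\textbf{The messages satisfy most equations.} Call an unknown \emph{spoiled} if $T$ reads both of its
light variables during the run, or reads neither by the deadline of its phase. If an unknown is not
spoiled, then $T$ reads the variable of exactly one of its literals, and the messages make this
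literal true.

An unknown of phase $j$ can be exposed only in phases $j$ and $j+1$. Since $E_2$ does not occur, at
most $2w\beta m$ unknowns of each phase are exposed. So $T$ reads both light variables for at most
$2w\beta m+U_2$ unknowns of each phase. By \eqref{eq:hit}, applied to the commitments, it reads
neither by the deadline for at most $2w\kappa\beta m$ of them. Each phase thus has at most
$6w\kappa\beta m$ spoiled unknowns.

A clause that is hit and contains no spoiled unknown is satisfied by the messages. The clauses of a
phase involve the unknowns of at most two phases, so the number of violated clauses in each phase is
at most
\[
2w\kappa\beta m+2\kappa\cdot6w\kappa\beta m\le14w\kappa^2\beta m\le m/12.
\]
In particular, the messages violate at most $m/12$ equations in each phase.

\textbf{The error survives.} In phase 0, we get $|\hat S_0|\le m/12$. Since $s(\emptyset)=1^m$, this
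gives $|e_0|\ge m/4$. For $j\ge1$, the vector $\hat S_j$ differs from
$h_{r_j}(\hat S_{j-1})+\hat A_{j-1}$ in at most $m/12$ coordinates. By linearity, $e_j$ differs from
$h_{r_j}(e_{j-1})+\alpha_{j-1}$ in the same coordinates. Since $E_4$ does not occur, induction gives
$|e_j|\ge m/3-m/12=m/4$ for all $j$. But $e_L=\hat S_L+\tau(r_1,\dots,r_L)$, so at least $m/4$
equations of phase $L$ are violated. This is a contradiction.
\end{proof}

\begin{proof}[Proof of part 3 of Lemma~\ref{lem:reduction}]
By Lemma~\ref{lem:spread} we may assume that $\phi$ is spread. By Lemmas~\ref{lem:events}
and~\ref{lem:win}, $T$ wins with probability at most $6D^42^{-g}$. If $T$ does not win on $x$, then
flipping the active output variable changes $G_{\tau,\phi}(x)$, but changes neither the active blocks
nor the run of $T$. This pairs up the inputs on which $T$ does not win, and $T$ errs on one input of
each pair.
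\end{proof}

\subsection{Proof of the main lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $D=\lfloor\log k\rfloor$ and $g=\lceil6\log\Lambda\rceil$, define $m$ by \eqref{eq:params}, and
let $L=\lfloor D/(C_0m)\rfloor$. If $c$ is small enough, then $\Lambda\le k^c$ implies
$L-1\ge c\log k/\log\Lambda$. Since $D\le\Lambda$, the functions $G^\oplus_{\tau,\phi}$ have at most
$D^{w+3}2^g\le\Lambda^{62}$ variables. We add dummy variables to reach $n$. This does not change the
distance to trees of a given size, since a tree can be restricted to the best setting of the dummy
variables.

For $\sigma\in\{0^m,1^m\}$, let $\mathcal F_\sigma$ be the distribution of $G^\oplus_{\tau,\phi}$,
where $\tau$ is the table of a random sharing of $\sigma$ and $\phi$ is independent and uniform. By
Lemmas~\ref{lem:weights} and~\ref{lem:reduction}, every function drawn from $\mathcal F_{0^m}$ has a
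tree of depth at most $D$.

By the same lemmas, with probability at least $9/10$, a function $f\sim\mathcal F_{1^m}$ is
$(\frac12-3D^42^{-g})$-far from all trees of depth at most $D+g$. A tree of size at most $\Lambda k$
exceeds this depth on at most a $\Lambda k2^{-(D+g+1)}\le\Lambda2^{-g}$ fraction of inputs. By
truncating the tree, we see that its distance from $f$ is at least
\[
\frac12-(3D^4+\Lambda)2^{-g}\ge\frac12-\frac4{\Lambda^2}\ge\frac12-\frac1\Lambda.
\]
So the algorithm accepts $\mathcal F_{0^m}$ with probability at least $2/3$, and $\mathcal F_{1^m}$
with probability at most $1/3+1/10$.

The acceptance probability of a randomized or quantum algorithm with $q$ queries is a polynomial of
degree at most $2q$ in the values of $f$ \cite{BBC01}. For fixed $\phi$, part 1 of
Lemma~\ref{lem:reduction} shows that each monomial is a function of at most $2q$ fixed entries of
$\tau$. If $2q<2^L$, then by Lemma~\ref{lem:hiding} each monomial has the same expectation under both
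distributions, and the two acceptance probabilities are equal. Hence
$q\ge2^{L-1}\ge k^{c/\log\Lambda}$.
\end{proof}

\section{Other Models}

In this section, $c,k,\Lambda$, and $n$ are as in Theorem~\ref{thm:main}.

\subsection{Decision Trees over the Reals}

The trees of \cite{KR00} have domain $[0,1]^n$, and each node compares one coordinate to a threshold.
We measure distance under the uniform distribution on $[0,1]^n$.

\begin{theorem}\label{thm:real}
Theorem~\ref{thm:main} also holds for functions $[0,1]^n\to\zo$ and trees with threshold nodes.
\end{theorem}
\begin{proof}
Given $f:\zo^n\to\zo$, let $f'(y)=f(x)$, where $x_i=1$ if and only if $y_i\ge1/2$. A query to $f'$ is
answered by one query to $f$, and a tree for $f$ gives a tree for $f'$ of the same depth. Conversely,
suppose a threshold tree has error $\delta$ on $f'$. Write a uniform point as $y=(x+\theta)/2$, with
independent uniform $x\in\zo^n$ and $\theta\in[0,1)^n$. Fix $\theta$ so that the error is at most
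$\delta$. Each node now depends on at most one bit of $x$, so we obtain a Boolean tree of no greater
size with error at most $\delta$ on $f$.
\end{proof}

\subsection{Reconstruction}

The next definition is a weak form of the guarantee in \cite{BLT22}.

\begin{definition}[Reconstructor]
A \emph{$(k,k')$-reconstructor} receives a point $x$, a random string, and query access to $f$. It
outputs a bit $T(x)$, where the function $T$ depends only on $f$ and the random string. For every
$f$, with probability at least $9/10$, the function $T$ has a decision tree of size at most $k'$ and,
if $f$ has a tree of size at most $k$, satisfies $\dist(f,T)\le0.4$.
\end{definition}

\begin{theorem}\label{thm:recon}
Every $(k,\Lambda k)$-reconstructor makes $\Omega(k^{c/\log\Lambda})$ queries on some point.
\end{theorem}
\begin{proof}
Draw one random string, and use $O(1)$ uniform points to estimate $\dist(f,T)$ within $0.02$ with
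probability $9/10$. Accept if the estimate is at most $0.45$. If the reconstructor makes $q$ queries
per point, this solves the problem in Theorem~\ref{thm:main} with $O(q)$ queries.
\end{proof}

\section{Remarks on the Exponent}\label{sec:remarks}

Two observations show that a better bound would need a different construction. First, the functions
that must be rejected have trees of depth $D+m$. A tree can read both light variables for every
coordinate of $S_0$, and then follow the sharing of $1^m$ honestly. So the gap in size is at most
$2^m$, and we need $m=\Omega(\log\Lambda)$.

Second, a tree that guesses the next challenge can choose its mask so that its next message is
correct, and it can play honestly from then on. Each guess succeeds with probability $2^{-50m}$. So
we need $m=\Omega(\log L)$ to keep the distance constant, even without a gap in size. This is the
source of the factor $\log\log k$.

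It remains open whether testing size-$k$ decision trees at constant distance requires
$k^{\Omega(1)}$ queries or can be done with $k^{o(1)}$ queries.

\end{document}
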